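# When does a best fitting generalized circle exist?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of translating and scaling the unit circle of a norm $k_1$ so that the weighted sum of its $k_2$-distances to given points in the plane is minimal. The infimum need not be attained. We ask for which pairs of norms it is attained whenever no three points are collinear. If $k_2$ satisfies a finite type condition, valid for all polyhedral and $\ell_p$ norms, we find all such $k_1$ whose unit circle consists of finitely many segments and arcs of positive, locally Lipschitz curvature. Up to scaling, exactly one of them is strictly convex, and its unit disc is the curvature image of that of $k_2$. In contrast, a dense set of norms $k_1$, with positive curvature that is Hölder continuous of every exponent below one, has the property for every $k_2$. In dimension at least three, for smooth and positively curved $k_1$, the analogous property holds exactly when both norms are multiples of one Euclidean norm.

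**Keywords** Circle location · Minisum · Existence of solutions · Curvature image · Affine normal

**Mathematics Subject Classification** 90B85 · 90C26 · 52A21 · 53A15

## 1 Introduction

Fitting a circle to a point set is a standard model in roundness measurement and in the planning of ring-shaped facilities, see Drezner et al. [4] and Brimberg et al. [3]. In the minisum version the weighted sum of the distances from the points to the circumference is minimized. Körner et al. [6] introduced a model with two norms: $k_1$ prescribes the shape of the circle, and $k_2$ measures the distances. One of the difficulties they point out is that the problem may have no solution, because the best value is only approached as the radius tends to infinity.

For collinear points this is to be expected. For points in general position two positive results are known. In the Euclidean case the optimal radius is finite for five or more such points [3], and this carries over to equal norms with an elliptic unit circle [2]. If both norms are polyhedral, an optimal circle is found in a finite dominating set [6]. In higher dimensions, Nievergelt [8] proved existence in the Euclidean case when hyperplanes are admitted as solutions, and existence and non-existence in normed spaces are discussed in [5,7]. For unequal norms, Example 2 of [6] describes points for which a line is better than every Euclidean circle when distance is measured in an elongated elliptic norm. The authors conclude that an analogue of the Euclidean theorem seems impossible for their model.

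We show that there is an analogue, provided that the shape is matched to the distance. The right match is in general not $k_1=k_2$. The shortest $k_2$-connections to the circle must run along its *affine normals*. Equivalently, its curvature at the point with unit normal $u$ must be proportional to $k_2^\circ(u)^3$, where $k_2^\circ$ is the dual norm. For rectangular distance, for instance, the matching circle consists of four parabolic arcs.

More precisely, we study the pairs of norms for which every point set in general position has an optimal circle. For piecewise regular $k_1$ and for $k_2$ of finite type (see Sect. 2) we determine all of them (Theorem 1). The elliptic and the polyhedral case are the two extremes of one condition. Neither hypothesis can be dropped. In particular, once the curvature is only Hölder continuous, a dense set of shapes works for all $k_2$ simultaneously (Theorem 2). In dimension at least three, among smooth and positively curved shapes, only the Euclidean case remains (Theorem 3).

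The matching curves themselves are classical. They are Petty's curves of constant Minkowski curvature [10], taken with respect to the antinorm of $k_2$; see Balestro et al. [1, Sects. 5 and 6]. The bodies they bound are known as curvature images [12, Sect. 10.5]. To our knowledge, they have not been connected with location problems before.

Section 2 fixes the notation, and Sect. 3 describes circles of large radius. In Sect. 4 we construct instances without an optimal circle, and in Sect. 5 we complete the characterization. Sections 6 and 7 treat Hölder continuous curvature and higher dimensions. Section 8 lists some open questions.

## 2 Problem statement and notation

Let $k_1,k_2$ be norms on $\mathbb R^2$ with unit discs $B_1,B_2$ and dual norms $k_1^\circ,k_2^\circ$. A *circle* is a set $C(X,r)=X+r\,\partial B_1$ with $0<r<\infty$. An *instance* consists of distinct fixed points $A_1,\dots,A_n$ with weights $w_j>0$. For a closed set $S\ne\emptyset$ put

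$$d(S,A)=\min_{Y\in S}k_2(A-Y),\qquad f(S)=\sum_{j=1}^n w_j\,d(S,A_j).$$

The problem of [6] is to minimize $f(C)$ over all circles $C$. An instance is in *general position* if no three fixed points are collinear.

**Definition 1** The pair $(k_1,k_2)$ has the *finite radius property* if every instance in general position has an optimal circle.

An *edge* of $B_1$ is a maximal segment of positive length in $\partial B_1$. A *corner* is a boundary point with two different one-sided tangents. An open arc is *regular* if it is of class $C^2$ and its curvature is positive and locally Lipschitz. We call $k_1$ *piecewise regular* if removing finitely many points splits $\partial B_1$ into open segments and regular arcs.

The norm $k_2$ is of *finite type at* $u\neq0$ if, for every $v$, the function

$$s\mapsto k_2^\circ(u+sv)+k_2^\circ(u-sv)-2k_2^\circ(u)$$

either vanishes near $s=0$ or fails to be $O(|s|^N)$ for some $N$. It is of *finite type* if this holds at every $u\ne0$. Polyhedral norms, the $\ell_p$ norms ($1\le p\le\infty$) and their linear images are both piecewise regular and of finite type.

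Let $L$ be a line through the origin. Linear coordinates $(x,y)$ are *adapted* to $L$ if $L=\{y=0\}$ and $y$ attains its maximum over $B_2$ at $(0,1)$. Such coordinates exist, and they stay adapted if we rescale or reflect $x$, or reflect $y$. The function

$$H(s)=\max\{y-sx:(x,y)\in B_2\}$$

is convex and Lipschitz, and $H\ge H(0)=1$. By the formula for point-line distances [11], the line of slope $s$ through $(x,y')$ has distance $|y-y'|/H(s)$ from $(x,y)$. In particular, $d(L,(x,y))=|y|$.

On a $C^2$ arc with Euclidean curvature $\kappa$, unit normal $u$ and parametrization $Y(t)$, define the *relative curvature*

$$\mu=\frac{\kappa}{k_2^\circ(u)^3}=\frac{|\det(Y',Y'')|}{\max_{V\in B_2}\det(Y',V)^3}.$$

A linear change of coordinates multiplies $\mu$ by a positive constant. Up to this constant, the graph of a convex function $\varphi$ has

$$\mu=\varphi''/H(\varphi')^3. \tag{1}$$

The characterization will be in terms of the following condition.

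**(K)** *Every corner of $B_1$ is the common endpoint of two edges, and every component of $\partial B_1$ minus the edges is a $C^2$ curve on which $\mu$ is constant.*

## 3 Circles of large radius

Let $P\in\partial B_1$. Take linear coordinates in which $\partial B_1-P$ is, near the origin, the graph of a convex function $\varphi$ on an open interval. Near the point $(a,b)=X+rP$, the circle $C(X,r)$ is then the graph of

$$g(x)=b+\lambda^{-1}\varphi(\lambda(x-a)),\qquad \lambda=1/r. \tag{2}$$

We usually suppress the index when dealing with sequences of circles.

**Lemma 1** *Consider a sequence of circles $C$ with $r\to\infty$, all meeting a fixed bounded set. After passing to a subsequence, there is $P\in\partial B_1$ such that*

(i) *on every bounded set, $C$ eventually coincides with the graph (2), and $\lambda a\to0$;*

(ii) *$C$ converges locally to a curve $\Gamma$, which is a line parallel to a one-sided tangent at $P$ or, if $P$ is a corner, possibly a translate of the boundary of the tangent cone at $P$.*

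*In particular, $d(C,A)\to d(\Gamma,A)$ for all $A$.*

*Proof* Since $k_1(X/r)\to1$, we may assume $-X/r\to P\in\partial B_1$. Then $(Y-X)/r\to P$ uniformly for $Y$ in bounded sets, which gives (i). We may also assume $a\to a_0\in[-\infty,\infty]$. The slopes of $g$ are locally uniformly bounded. They tend to $\varphi'(0-)$ for $x<a_0$ and to $\varphi'(0+)$ for $x>a_0$. As the graphs meet a bounded set, a subsequence converges locally uniformly to a function with these slopes. □

**Lemma 2** *If an instance has no optimal circle, there are $P$ and $\Gamma$ as in Lemma 1 with $f(C)>f(\Gamma)$ for all circles $C$. Moreover, some one-sided tangent at $P$ contains no edge.*

*Proof* The circles of a minimizing sequence meet a bounded set. If a subsequence had bounded radii, the infimum would be attained by a circle or by a single point, and any circle through that point is at least as good. Hence $r\to\infty$, and the infimum equals $f(\Gamma)$.

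If each one-sided tangent at $P$ contains an edge, then every bounded part of $\Gamma$ lies on a circle. A circle containing a nearest point of $\Gamma$ for each $A_j$ would be optimal. □

**Lemma 3** *In adapted coordinates, let a circle $C$ contain the graph of a $C^1$ function $g$ on a compact interval $J$. Let $A=(x,y)$ with $x\in J$. Then $d(C,A)\le|y-g(x)|$. If a point of $C$ nearest to $A$ lies on this graph, then also*

$$d(C,A)\cdot\max_J H(g')\ge|y-g(x)|.$$

*Proof* The upper bound follows from $k_2(0,1)=1$. By the mean value theorem, the nearest point lies on a line through $(x,g(x))$ with a slope $s\in g'(J)$. This line has distance $|y-g(x)|/H(s)$ from $A$. □

We measure the asymmetry of a graph by

$$S_\xi(g)=g(\xi)-g(-\xi)-\xi\,\bigl(g(1)-g(-1)\bigr).$$

This functional vanishes on polynomials of degree at most two. If $0<\xi<1$ and $g'$ is Lipschitz, integration by parts gives

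$$S_\xi(g)=\int_0^1\min(\xi,x)\,\bigl(1-\max(\xi,x)\bigr)\,\bigl(g''(-x)-g''(x)\bigr)\,dx. \tag{3}$$

## 4 Instances without an optimal circle

In this section $k_2$ is arbitrary. Let $L$ be the line through the origin parallel to a one-sided tangent at $P\in\partial B_1$. Use adapted coordinates with $B_1-P\subseteq\{y\ge0\}$. We consider two situations.

(a) $P$ is a corner, and one of the two arcs of $\partial B_1-P$ leaving the origin is the graph of a $C^1$ function $\varphi(t)$, $t\ge0$, with $\varphi'(t)=(c_++o(1))t$ as $t\to0$, where $c_+>0$.

(b) Near the origin, $\partial B_1-P$ is the graph of a $C^1$ function $\varphi$ with $\varphi'(t)=(c_\pm+o(1))t$ as $t\to\pm0$, where $c_-\ge c_+>0$.

In both situations the supporting lines parallel to $L$ touch $B_1$ only at $\pm P$.

Fix $m\ge1$ and choose generic pairs $(\xi_i,\eta_i)\in(0,\frac14)\times(0,1)$, $i=1,\dots,m$. For $\varepsilon>0$, let $I_\varepsilon$ be the instance with the points

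$$\pm(1,0)\ \text{ of weight }2m+2,\qquad \pm(\xi_i,-\varepsilon\eta_i)\ \text{ of weight }1.$$

These instances are linear images of each other and are in general position. We write $\Omega(g)=\max_{|x|\le1/3}H(g'(x))-1$.

**Lemma 4** *Suppose that every $I_\varepsilon$ has an optimal circle. Then situation (a) does not occur. In situation (b) we have $c_-=c_+$, and there is a sequence of numbers $\varepsilon\to0$ and of functions (2) with $\lambda\to0$, $a\to0$ and*

$$\sum_{i=1}^m S_{\xi_i}(g)\le 2m\varepsilon\,\Omega(g). \tag{4}$$

*Proof* For $(a,b)=(-2,0)$ and $\lambda\to0$, the functions (2) tend to zero on $[-1,1]$. Hence an optimal circle $C$ for $I_\varepsilon$ satisfies $f(C)\le f(L)\le2m\varepsilon$.

Let $\varepsilon\to0$. Any limit of these circles is a convex curve through $\pm(1,0)$ and $(\xi_1,0)$, so it contains the segment $[-1,1]\times\{0\}$. No circle contains this segment. Thus $r\to\infty$, and the point provided by Lemma 1 is $P$ or $-P$. Since $I_\varepsilon$ is symmetric about the origin, we may replace $C$ by $-C$ and assume that it is $P$.

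In situation (b), $C$ is the graph (2) near $[-2,2]\times\{0\}$. In situation (a), the segment lies in the horizontal part of $\Gamma$, which is the limit of the images of the given arc. So $C$ is the graph (2) near $[-\frac34,\frac34]\times\{0\}$, and $a\le-\frac34$. In both situations $\sigma:=\lambda(1+|a|)\to0$ and $\Omega:=\Omega(g)=O(\sigma)$.

All fixed points are within distance $O(\varepsilon)$ of $C$. By Lemma 3, the distances of $(\xi_i,-\varepsilon\eta_i)$ and $(-\xi_i,\varepsilon\eta_i)$ from $C$, multiplied by $1+\Omega$, are at least $\varepsilon\eta_i+g(\xi_i)$ and $\varepsilon\eta_i-g(-\xi_i)$, respectively. Therefore $f(C)\le f(L)$ implies

$$\sum_i\bigl(g(\xi_i)-g(-\xi_i)\bigr)+(2m+2)\sum_\pm d(C,(\pm1,0))\le2m\varepsilon\,\Omega=o(\sigma). \tag{5}$$

In situation (a), $g'$ is at least a positive multiple of $\sigma$ on $[-\frac14,\frac14]$, because $a\le-\frac34$. This contradicts (5).

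In situation (b), Lemma 3 gives $d(C,(\pm1,0))\ge\frac12|g(\pm1)|$ eventually. Hence (5) yields

$$\sum_iS_{\xi_i}(g)+|g(1)-g(-1)|\le2m\varepsilon\,\Omega=o(\sigma),$$

and (4) follows. Put $q_a(x)=\frac12c_\pm(x-a)^2$ for $\pm(x-a)\ge0$. On $[-1,1]$ we have $g'=\lambda q_a'+o(\sigma)$, so

$$\sum_iS_{\xi_i}(q_a)+|q_a(1)-q_a(-1)|\le o(1+|a|).$$

As $q_a''$ is nonincreasing, (3) shows that $S_{\xi_i}(q_a)\ge0$. For $|a|\ge1$ we have $|q_a(1)-q_a(-1)|\ge2c_+|a|$. It follows that $a$ is bounded, and that each of its limit points $a_0$ satisfies

$$|a_0|<1,\qquad S_{\xi_1}(q_{a_0})=0,\qquad q_{a_0}(1)=q_{a_0}(-1).$$

By (3), the first two statements force $c_-=c_+$. The third then gives $a_0=0$. □

**Lemma 5** *Let $k_1$ be piecewise regular. If (K) fails, then for every even $n\ge4$ there is an instance with $n$ points in general position that has no optimal circle.*

*Proof* Let $n=2m+2$ and suppose that all such instances have an optimal circle. We derive (K).

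Suppose first that $\mu$ is not constant on some regular arc. As a function of the normal angle, $\mu$ is locally Lipschitz, so it has a nonzero derivative on a set of positive measure. By Alexandrov's theorem, the convex function $k_2^\circ$ has a second order Taylor expansion in almost every direction. Choose a point $P$ of the arc whose normal has both properties.

Since $H$ is minimal at $0$, we have $H(s)=1+O(s^2)$. By (1),

$$\varphi''(t)=c+\tau t+o(t),\qquad c>0,\quad\tau\ne0.$$

After reflecting $x$ if necessary, $\tau<0$. The functions given by Lemma 4 then satisfy

$$g''(-x)-g''(x)=-2\tau\lambda^2x+o(\lambda^2)\quad\text{uniformly on }[0,1],\qquad\Omega(g)=O(\lambda^2).$$

By (3), the left side of (4) is at least a positive multiple of $\lambda^2$. The right side is $o(\lambda^2)$, a contradiction.

Thus $\mu$ is constant on each regular arc. In particular, the curvature has positive finite limits at its endpoints. If a regular arc ended at a corner we would be in situation (a), so every corner joins two edges. If two regular arcs share an endpoint, we are in situation (b) after reflecting $x$ if necessary. Then $c_-=c_+$, so the arcs form a $C^2$ curve with a single value of $\mu$. □

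The equation $\tau=0$ says that the $y$-axis is the affine normal at $P$. This is the geometric meaning of (K) mentioned in the introduction.

## 5 Piecewise regular norms

For the converse we compare a line with the circles through two of its points, as is done in [6, Example 2].

Fix an instance in general position. Let $\partial B_1$ be $C^2$ with positive curvature near $P$, and let $L$ be parallel to the tangent at $P$. At most two fixed points lie on $L$. After translating $L$ and the instance, we can choose adapted coordinates in which they are among $\pm(1,0)$, and in which $c:=\varphi''(0)>0$. Write $A_j=(x_j,y_j)$.

For small $\lambda>0$, the intermediate value theorem gives $a\in(-1,1)$ with $\varphi(\lambda(1-a))=\varphi(\lambda(-1-a))$. Since $\varphi(t)=\frac12ct^2+o(t^2)$, we have $a\to0$ as $\lambda\to0$. Choose $b$ in (2) so that $g(\pm1)=0$. Denote this function by $g_\lambda$ and its circle by $C_\lambda$. Uniformly on bounded intervals,

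$$g_\lambda'(x)=c\lambda(x+o(1)),\qquad g_\lambda(x)=O(\lambda).$$

The circle $-C_\lambda$ also passes through $\pm(1,0)$, and $d(-C_\lambda,A)=d(C_\lambda,-A)$. For $A=(x,y)$ with $y\ne0$ and small $\lambda$, Lemma 3 gives

$$d(C_\lambda,A)+d(-C_\lambda,A)\le2|y|-\operatorname{sgn}(y)\bigl(g_\lambda(x)-g_\lambda(-x)\bigr). \tag{6}$$

This bound uses vertical connections only. We now estimate what is gained by tilting them. Put $E(s)=H(s)+H(-s)-2$. This function is even, nonnegative, and nondecreasing for $s\ge0$.

**Lemma 6** *If $xy\neq0$, there is $\gamma>0$ such that, for all small $\lambda$, inequality (6) remains true when $\gamma E(\gamma\lambda)$ is subtracted from its right side.*

*Proof* Let $s_0=c\lambda x/2$, and let $J$ be the interval with center $x$ and radius $|x|/4$. For small $\lambda$ we have $g_\lambda'/s_0\ge1$ on $J$. Choose $(t_0,z_0)\in B_2$ with $z_0-s_0t_0=H(s_0)$. Since $z_0\le1\le H(s_0)$, we have $-s_0t_0\ge0$. Hence

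$$z_0-st_0\ge H(s_0)\quad\text{for all }s\in g_\lambda'(J).$$

Fix $\delta\in(0,1]$ such that $2\delta|y||t|\le|x|/4$ for all $(t,z)\in B_2$. Put $V=(1-\delta)(0,1)+\delta(t_0,z_0)\in B_2$, and consider the points

$$(\tilde x,\tilde y)=A-\operatorname{sgn}(y)\,\rho V,\qquad 0\le\rho\le2|y|.$$

They satisfy $\tilde x\in J$. The quantity $\operatorname{sgn}(y)(\tilde y-g_\lambda(\tilde x))$ starts at $|y-g_\lambda(x)|\in[|y|/2,2|y|]$ and decreases in $\rho$ at a rate of at least $1+\delta(H(s_0)-1)$. So the segment reaches $C_\lambda$, and for small $\lambda$

$$d(C_\lambda,A)\le\frac{|y-g_\lambda(x)|}{1+\delta(H(s_0)-1)}\le|y-g_\lambda(x)|-\tfrac14\delta|y|\,(H(s_0)-1).$$

The same estimate holds for $-A$ with $-s_0$ in place of $s_0$. Add the two and take $\gamma=\min(\delta|y|/4,\,c|x|/2)$. □

**Lemma 7** *Suppose that $\mu$ is constant near $P$ and that $k_2$ is of finite type at the normal of $L$. Then some circle $C$ satisfies $f(C)\le f(L)$.*

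*Proof* By (1), $g_\lambda''=c\lambda H(g_\lambda')^3$. Fix an interval $[-R,R]$ containing $1$ and all $x_j$. On it $|g_\lambda'|\le M\lambda$ for some $M$, and hence $0\le H(g_\lambda')-1\le E(M\lambda)$. The function $g_\lambda(x)-g_\lambda(-x)$ therefore has second derivative $O(\lambda E(M\lambda))$. It vanishes at $0$ and $1$, so for some $M'$

$$|g_\lambda(x)-g_\lambda(-x)|\le M'\lambda E(M\lambda)\quad\text{on }[-R,R].$$

Choose $\gamma\in(0,M)$ such that Lemma 6 holds for all $A_j$ with $x_jy_j\ne0$. We claim that there are arbitrarily small $\lambda$ with

$$M'\lambda E(M\lambda)\le\gamma E(\gamma\lambda). \tag{7}$$

Otherwise, with $\vartheta=\gamma/M$, we have $E(s)>0$ and $E(\vartheta s)=O(sE(s))$ for small $s>0$. For each $N$ this gives $E(\vartheta s)\le\vartheta^NE(s)$ for all small $s$. Iteration and monotonicity yield $E(s)=O(s^N)$, contrary to the finite type assumption.

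Take a small $\lambda$ satisfying (7). Then $d(C_\lambda,A_j)+d(-C_\lambda,A_j)\le2|y_j|$ for every $j$. Indeed, this follows from Lemma 6 if $x_jy_j\ne0$, from (6) if $x_j=0$, and from the construction if $y_j=0$. Thus $f(C_\lambda)+f(-C_\lambda)\le2f(L)$. □

We can now state the main result for the plane.

**Theorem 1** *Let $k_1$ be piecewise regular.*

(i) *For any norm $k_2$, the finite radius property implies (K).*

(ii) *If (K) holds, and $k_2$ is of finite type at the normal of every point of $\partial B_1$ that lies on no edge, then $(k_1,k_2)$ has the finite radius property.*

*In particular, for $k_2$ of finite type the finite radius property is equivalent to (K).*

*Proof* Part (i) follows from Lemma 5. For (ii), suppose that an instance in general position has no optimal circle, and take $P$ and $\Gamma$ from Lemma 2. By (K) and the last statement of that lemma, $P$ is not a corner and lies on no edge. Hence $\Gamma$ is a line, and $\mu$ is constant near $P$. The constant is positive, because the component of $P$ contains a regular arc. Lemma 7 gives a circle with $f(C)\le f(\Gamma)$, a contradiction. □

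**Corollary 1** *Let $k_2$ be of finite type. Up to a positive factor, there is exactly one strictly convex, piecewise regular norm $k_1$ such that $(k_1,k_2)$ has the finite radius property. With $u_\theta=(\cos\theta,\sin\theta)$, it is given by*

$$k_1^\circ(u_\theta)=\frac14\int_0^{2\pi}\frac{|\sin(\theta-t)|}{k_2^\circ(u_t)^3}\,dt. \tag{8}$$

*Proof* If there are no edges, (K) says that the support function $h(\theta)=k_1^\circ(u_\theta)$ satisfies $h''+h=k_2^\circ(u_\theta)^{-3}$, up to a positive factor. The only $\pi$-periodic solution is (8). The right side of the differential equation is positive and Lipschitz, so (8) is the support function of a symmetric convex disc with positive Lipschitz curvature. □

The disc defined by (8) is, up to scaling, the curvature image of $B_2$ (of its polar, in some conventions).

**Corollary 2** *Let $k_1=k_2$ be piecewise regular. The finite radius property holds if and only if every corner joins two edges and every component of $\partial B_1$ minus the edges lies on an ellipse centered at the origin.*

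*Proof* On such a component, constancy of $\mu$ means $h''+h=ch^{-3}$ with $c>0$. The support functions of centered ellipses of area $\pi\sqrt c$ solve this equation and realize all initial values with $h>0$. So they are its only positive solutions. They are analytic, which gives the finite type condition required in Theorem 1(ii). □

*Example 1* For $k_2=\ell_1$ we have $H(s)=\max(1,|s|)$. By (1), the unit circle of Corollary 1 is a multiple of the curve formed by the parabolic arcs

$$2|y|=3-x^2\quad(|x|\le1),\qquad 2|x|=3-y^2\quad(|y|\le1).$$

For $k_1=\ell_2$, the finite radius property holds only if $k_2$ is a multiple of $\ell_2$. Thus the phenomenon of [6, Example 2] occurs for every other distance. The pair $(\ell_p,\ell_q)$ has the property exactly when $p\in\{1,\infty\}$ or $p=q=2$, since for $p\notin\{1,2,\infty\}$ the curvature tends to $0$ or $\infty$ at the axes.

*Example 2* The finite type assumption cannot be dropped. Let $H_0\ge1$ be convex and Lipschitz, with $H_0(s)=1$ for $s\ge0$ and $H_0(s)=1+e^{1/s}$ for small $s<0$. For large $K$, the formula

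$$k_2^\circ(u_1,u_2)=\max\{|u_2|H_0(-u_1/u_2),\,K|u_1|\},$$

extended by continuity to $u_2=0$, defines a norm. The standard coordinates are adapted to the $x$-axis, and $H=H_0$ near $0$. Let $k_1$ be given by (8), scaled so that $\varphi''(0)=1$. Then (K) holds.

If the finite radius property held, Lemma 4 would give functions with $g''=\lambda H(g')^3$ and $g'(x)=\lambda(x+o(1))$ on $[-1,1]$. For these, $\Omega(g)\le e^{-2/\lambda}$ and $g''\ge\lambda$. Moreover,

$$g''\le\lambda\bigl(1+O(e^{-2/\lambda})\bigr)\ \text{ on }[0,1],\qquad g''\ge\lambda\bigl(1+e^{-3/(2\lambda)}\bigr)\ \text{ on }[-1,-\tfrac34].$$

By (3), each $S_{\xi_i}(g)$ is at least a positive multiple of $\lambda e^{-3/(2\lambda)}$. This contradicts (4).

## 6 Norms with Hölder continuous curvature

In Lemma 5 the line wins because all large circles are skewed in the same sense. We now construct shapes whose skewness changes sign at arbitrarily small scales.

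Let $k_0$ be a norm whose unit circle is $C^\infty$ with positive curvature. Write $|X|$ for the Euclidean length and $\theta(X)$ for the polar angle of $X$. Put

$$N_j=2^{j!},\qquad\alpha_j=j!\,N_j^{-3},\qquad\Pi(t)=\cos2t+\sin4t,$$

$$k_1(X)=k_0(X)+\delta\,|X|\sum_{j\ge1}\alpha_j\,\Pi(N_j\theta(X)). \tag{9}$$

Then $k_1(X)=|X|\,p(\theta(X))$ with a $\pi$-periodic function $p$. For every $\beta\in(0,1)$ we have $\sum\alpha_jN_j^{2+\beta}<\infty$, so $p\in C^{2,\beta}$. Fix $\delta>0$ so small that $p>0$ and $p+p''>0$. Then $k_1$ is a norm whose unit circle has positive curvature, Hölder continuous of every exponent $\beta<1$. The norms $k_0$ are dense among all norms, and hence so are the norms (9).

**Theorem 2** *If $k_1$ is of the form (9), then $(k_1,k_2)$ has the finite radius property for every norm $k_2$.*

*Proof* Fix an instance in general position. By Lemma 2 it suffices to find, for each line $L$, a circle with $f(C)\le f(L)$. We use the setting at the beginning of Sect. 5. By (6), for small $\lambda$,

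$$f(C_\lambda)+f(-C_\lambda)\le2f(L)-T(g_\lambda),\qquad T:=\sum_{i=1}^nw_i\operatorname{sgn}(y_i)\,S_{x_i}.$$

If $T$ is the zero functional, we are done. Otherwise we collect terms and write

$$T(g)=\sum_{i=1}^l\tau_i\bigl(g(\zeta_i)-g(-\zeta_i)\bigr),\qquad0<\zeta_1<\dots<\zeta_l,\quad\tau_i\ne0.$$

We show that $T(g_\lambda)>0$ for some arbitrarily small values of $\lambda$.

Let $e,v$ be the basis vectors of the adapted coordinates. Let $K_j$ be the right side of (9) with the sum restricted to indices below $j$. Near $P$ we have $K_j\to k_1$ in $C^2$, and the third derivatives of $K_j$ are $O((j-1)!)$. For $s$ in a fixed bounded interval, put $t=s/N_j$ and $Y=P+te+\varphi(t)v$. Since $\varphi(t)=O(t^2)$, Taylor's formula gives

$$K_j(Y)=q_j(s)+\partial_vK_j(P)\,\varphi(t)+O(\alpha_j/j),$$

where $q_j$ is a polynomial of degree at most two. The terms of (9) with index above $j$ sum to $o(\alpha_j)$.

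Pass to a subsequence along which $N_j\theta(P)\to t_0$ modulo $\pi$. Then $N_j\theta(Y)\to t_0+\omega s$ modulo $\pi$, where $\omega=\partial_e\theta(P)\neq0$. Also $\partial_vK_j(P)\to\partial_vk_1(P)\ne0$. Solving the equation $k_1(Y)=1$ for $\varphi(t)$, we obtain

$$\varphi(s/N_j)=\tilde q_j(s)+\chi\,\alpha_j\bigl(\Pi(t_0+\omega s)+o(1)\bigr)$$

uniformly in $s$, with a constant $\chi\ne0$ and polynomials $\tilde q_j$ of degree at most two.

Now fix $\rho>0$ and let $\lambda=\rho/N_j$. Since $T$ vanishes on such polynomials and $a\to0$,

$$\frac{\lambda\,T(g_\lambda)}{\alpha_j}\to\Psi(\rho):=\chi\sum_{i=1}^l\tau_i\bigl(\Pi(t_0+\omega\rho\zeta_i)-\Pi(t_0-\omega\rho\zeta_i)\bigr).$$

We have

$$\Pi(t_0+z)-\Pi(t_0-z)=-2\sin2t_0\,\sin2z+2\cos4t_0\,\sin4z.$$

The two coefficients cannot both vanish, as $\cos4t_0=1-2\sin^22t_0$. Thus $\Psi$ is a finite sum of sines, and the highest frequency with a nonzero coefficient occurs only once. So $\Psi$ is bounded, has mean zero on $(0,\infty)$, and has positive mean square. It follows that $\Psi(\rho)>0$ for some $\rho>0$. For this $\rho$ and large $j$ in the subsequence, $T(g_\lambda)>0$. □

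By Corollary 1, each piecewise regular, strictly convex shape can match only one distance of finite type, up to scaling. The shapes (9) match all of them, so Lipschitz continuity of the curvature cannot be weakened to Hölder continuity in Theorem 1(i).

## 7 Higher dimensions

Let $k_1,k_2$ be norms on $\mathbb R^D$, $D\ge3$. General position now means that any $D+1$ or fewer fixed points are affinely independent. Throughout this section $\partial B_1$ is $C^\infty$ with positive Gauss curvature, while $k_2$ is arbitrary.

Adapted coordinates $(x,y)\in\mathbb R^{D-1}\times\mathbb R$ and the function $H$ are defined as before. The proofs of Lemmas 1–3 carry over with gradients in place of slopes, and $\Gamma$ is always a hyperplane. At $P\in\partial B_1$ we write

$$\varphi=\varphi_2+\varphi_3+O(|x|^4),$$

where $\varphi_2$ is a positive definite quadratic form and $\varphi_3$ is a cubic form.

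**Lemma 8** *Suppose that the finite radius property holds and that $k_2^\circ$ has a second order Taylor expansion at the normal of $P$. Then $\varphi_3=0$ in adapted coordinates.*

*Proof* Suppose $\varphi_3\ne0$. Let $\mathcal P$ be the space of polynomials of degree at most three on $\mathbb R^{D-1}$, and let $n=\dim\mathcal P+1$. Choose generic points $x_1,\dots,x_n$ such that $x_{D+1}$ is interior to the simplex spanned by $x_1,\dots,x_D$. The evaluations at the points other than $x_{D+1}$ form a basis of the dual space of $\mathcal P$. Hence there are numbers $c_i$, with $c_{D+1}=1$, such that

$$\sum_ic_i\,q(x_i)=0\quad\text{if }\deg q\le2,\qquad\sum_ic_i\,\varphi_3(x_i)=1.$$

For $i\le D$ take the fixed point $(x_i,0)$ with weight $|c_i|+1$. For $i>D$ with $c_i\neq0$ take $(x_i,-\varepsilon\eta_i\operatorname{sgn}c_i)$ with weight $|c_i|$. Any $D$ of the $x_i$ are affinely independent. We therefore obtain general position by choosing the $\eta_i>0$ successively, each avoiding finitely many values.

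The hyperplane $L=\{y=0\}$ is a limit of spheres, so an optimal sphere $C$ satisfies $f(C)\le f(L)=O(\varepsilon)$. Let $\varepsilon\to0$. By strict convexity no sphere contains $(x_1,0),\dots,(x_{D+1},0)$. Hence $r\to\infty$ and $\Gamma=L$. On bounded sets, $C$ is the graph (2) with $\lambda=1/r$ or $\lambda=-1/r$, according as Lemma 1 provides $P$ or $-P$. Again $\sigma:=|\lambda|(1+|a|)\to0$.

Since $H(s)=1+O(|s|^2)$, we have $H(\nabla g)=1+O(\sigma^2)$ on bounded sets. As in (5), Lemma 3 gives

$$\sum_{i=1}^nc_i\,g(x_i)+\sum_{i=1}^D|g(x_i)|\le O(\varepsilon\sigma^2). \tag{10}$$

The third derivatives of $g$ equal those of $\lambda^2\varphi_3$ up to $o(\lambda^2)$. So the first sum is $\lambda^2(1+o(1))$, which contradicts (10) along any subsequence with bounded $a$.

If $|a|\to\infty$, then $\nabla g=-\lambda\nabla\varphi_2(a)+o(\sigma)$ on bounded sets. As $x_1,\dots,x_D$ are affinely independent, the second sum is then at least a positive multiple of $\sigma$. This also contradicts (10). □

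We use the classical theorem of Maschke, Pick and Berwald [9, Theorem II.4.5]: a connected, smooth, nondegenerate hypersurface in $\mathbb R^D$, $D\ge3$, whose Fubini–Pick cubic form vanishes identically, is part of a quadric. At a given point this form is a nonzero multiple of the trace-free part of $\varphi_3$ with respect to $\varphi_2$. It vanishes exactly when $\varphi_2$ divides $\varphi_3$.

**Theorem 3** *Let $D\ge3$, and let $\partial B_1$ be $C^\infty$ with positive Gauss curvature. Then $(k_1,k_2)$ has the finite radius property if and only if $B_1$ is an ellipsoid and $k_2$ is a multiple of $k_1$.*

*Proof* Assume the finite radius property. By Alexandrov's theorem, Lemma 8 applies for almost every normal. The Fubini–Pick form therefore vanishes on a dense set, and by continuity everywhere. So $B_1$ is an ellipsoid, and we may assume that it is the Euclidean ball.

If the $y$-axis is the Euclidean normal, then $\varphi_3=0$. Tilting this axis by the substitution $x\mapsto x+yz$ produces the cubic term $\varphi_2(x)\langle\nabla\varphi_2(x),z\rangle$, which is nonzero for $z\ne0$. Hence Lemma 8 shows that $\nabla k_2^\circ(u)$, which spans the adapted $y$-axis, is parallel to $u$ for almost all $u$. The Lipschitz function $k_2^\circ$ is therefore constant on the Euclidean unit sphere.

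For the converse we may assume $k_1=k_2=\ell_2$. The fixed points on a hyperplane $L$ are affinely independent, so they lie on a sphere within $L$. After a similarity, this is the set $\{|x|=1,\ y=0\}$. A large sphere $C$ through this set is locally the graph of an even function. As in (6), we get $f(C)+f(-C)\le2f(L)$. By Lemma 2 an optimal sphere exists. □

## 8 Conclusion

The existence of an optimal Euclidean circle for points in general position has a counterpart for every distance of finite type in the plane. Among strictly convex, piecewise regular shapes it holds for the curvature image and for nothing else. Condition (K) describes how edges and corners may be added. The uniqueness disappears when the curvature is only Hölder continuous. For smooth, positively curved shapes in higher dimensions there is no non-Euclidean counterpart.

Several questions remain. Our proofs give no explicit bound on the optimal radius, which would be needed to start a geometric branch-and-bound method for the pairs of Corollary 1. We have not characterized the finite radius property for arbitrary convex shapes, and Theorem 2 suggests that no simple curvature condition will do so. It is also open whether shapes like (9) exist in higher dimensions.

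## References

1. Balestro, V., Martini, H., Shonoda, E.: Concepts of curvatures in normed planes. Expo. Math. **37**, 347–381 (2019). arXiv:1702.01449
2. Brimberg, J., Juel, H., Körner, M.-C., Schöbel, A.: Locating a general minisum 'circle' on the plane. 4OR **9**, 351–370 (2011)
3. Brimberg, J., Juel, H., Schöbel, A.: Locating a minisum circle in the plane. Discrete Appl. Math. **157**, 901–912 (2009)
4. Drezner, Z., Steiner, S., Wesolowsky, G.O.: On the circle closest to a set of points. Comput. Oper. Res. **29**, 637–650 (2002)
5. Körner, M.-C.: Minisum Hyperspheres. Springer, New York (2011)
6. Körner, M.-C., Brimberg, J., Juel, H., Schöbel, A.: Geometric fit of a point set by generalized circles. J. Glob. Optim. **51**, 115–132 (2011)
7. Körner, M.-C., Martini, H., Schöbel, A.: Minsum hyperspheres in normed spaces. Discrete Appl. Math. **160**, 2221–2233 (2012)
8. Nievergelt, Y.: Median spheres: theory, algorithms, applications. Numer. Math. **114**, 573–606 (2010)
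9. Nomizu, K., Sasaki, T.: Affine Differential Geometry. Cambridge University Press, Cambridge (1994)
10. Petty, C.M.: On the geometry of the Minkowski plane. Riv. Mat. Univ. Parma **6**, 269–292 (1955)
11. Plastria, F., Carrizosa, E.: Gauge distances and median hyperplanes. J. Optim. Theory Appl. **110**, 173–182 (2001)
12. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
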